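\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{times, fullpage, natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\idm}{\operatorname{I}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Iterative Linearized Control on the True Dynamics:\\ Lower Bounds and Matching Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For nonlinear control with convex quadratic costs, \citet{Roul19} bound the number of regularized Gauss-Newton steps needed to reach an $\eps$-stationary point. They leave open the case of iLQG and DDP, which roll out their feedback policies on the true dynamics. We show that the bound does not extend to these algorithms, and for iLQG we determine what replaces it. Under global smoothness assumptions, the bound is multiplied by $\Theta(1+\sqrt\Lambda)$ if iLQG uses a proximal term. It is multiplied by $\Theta(1+\Lambda)$ if iLQG uses only a line-search and the control penalty is well conditioned. Here $\Lambda$ combines the target accuracy, the curvature of the dynamics and their sensitivity to state perturbations. The lower bounds hold for every sequence of step-sizes in $[0,1]$ and of regularization parameters, each shared by all time steps. We also give problems with four states, one control and a strongly convex quadratic objective. One Gauss-Newton step solves them, while the descent versions of DDP and iLQG need a number of iterations exponential in the horizon.
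\end{abstract}

\section*{Introduction}
Iterative algorithms for nonlinear control compute affine policies by dynamic programming and then roll them out to get a new command. A roll-out on the linearized dynamics gives a Gauss-Newton step. A roll-out on the true dynamics gives the iLQG algorithm of \citet{Tass12}, or differential dynamic programming (DDP) when second derivatives of the dynamics are kept \citep{Jaco70}. The true roll-out is usually considered the better one.

\citet{Roul19} prove that regularized Gauss-Newton steps reach a gradient of norm $\eps$ in $\bigO(L\Delta/\eps^2)$ iterations, where $\Delta$ is the initial gap and $L$ collects the smoothness constants of the composite objective. Their Section~4.1 defers the analysis of true roll-outs to future work. We ask how far their guarantee can be extended in that direction.

For iLQG with convex quadratic costs and globally smooth dynamics, the answer involves one more constant $\Gamma$, which is not controlled by $L$. With the best choice of parameters, the worst-case number of iterations is of order
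\[
\frac{L\Delta}{\eps^2}+\frac{\sqrt{\Gamma}\,\Delta}{\eps^{3/2}} \quad\text{with a proximal term,}
\qquad\qquad
\frac{L\Delta}{\eps^2}+\frac{\Gamma\Delta}{L\eps} \quad\text{without one.}
\]
The second statement is for control penalties whose strong convexity is comparable to $L$. The upper bounds depend on the horizon only through these constants. The lower bounds use a scalar control, at most six states, a logarithmic horizon and a convex objective. They cover every rule for choosing, at each iteration, one step-size in $[0,1]$ and one set of regularization parameters, whether or not the objective decreases.

The additional terms are of lower order in $\eps$, but they can be exponential in the horizon $\tau$ while $L\Delta/\eps^2$ is bounded. We exhibit a time-invariant system that forgets its state in two steps and whose objective is exactly $\|\bar u\|^2$. From a command of norm $2^{\tau-1}$, DDP and iLQG without a proximal term need at least $2^{\tau-3}$ iterations to halve the gradient, under any descent line-search. A second example has an unstable mode but bounded data. It gives an exponential lower bound for descent steps with any regularization.

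\paragraph{Related work.}
The classical comparisons of the two roll-outs are local. DDP is close enough to Newton's method to converge quadratically \citep{Murr84, Pant88}, and the Gauss-Newton versions share one asymptotic linear rate \citep{Baum23}. Numerical comparisons favor the true roll-out \citep{Liao92, Abhi26}.

The closest work is \citet{Roul22}. They prove global convergence of regularized algorithms with either roll-out when the linearized dynamics are surjective in the control and the state costs are strongly convex. \citet{Pfro23} analyze a closed-loop variant for a stationarity measure that includes stabilizing gains. Our upper bounds follow the usual approach of comparing the two roll-outs up to second order. They assume no surjectivity, and they make the dependence on the regularization explicit enough to be matched from below. We regularize by the square root of the gradient norm, as \citet{Mish23} does for Newton's method.

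The optimality of the term $L\Delta/\eps^2$ is well understood, for particular algorithms \citep{Cart10}, for oracle models \citep{Carm20} and for Gauss-Newton-type methods \citep{Yudi26}. Those results do not distinguish the two roll-outs. We know of no earlier iteration lower bound that separates DDP or iLQG from Gauss-Newton in favor of the latter. Our examples rest on nonlinearities that cancel along trajectories. \citet{Albe10} observed that such a compensation can give single shooting a better local contraction than multiple shooting.

Appendix~\ref{app:notations} lists our conventions.

\section{Discrete time control with true roll-outs}\label{sec:setting}
We use the setting of \citet{Roul19}.

\paragraph{Control problem.}
A command $\bar u=(u_0;\ldots;u_{\tau-1})\in\reals^{\tau p}$ defines a trajectory $\tilde x(\bar u)=(x_1;\ldots;x_\tau)\in\reals^{\tau d}$ by $x_0=\hat x_0$ and $x_{t+1}=\phi_t(x_t,u_t)$. The dynamics $\phi_t$ are twice continuously differentiable. The objective is
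\[
f(\bar u)=h(\tilde x(\bar u))+g(\bar u),\qquad h(\bar x)=\sum_{t=1}^{\tau}h_t(x_t),\qquad g(\bar u)=\sum_{t=0}^{\tau-1}g_t(u_t),
\]
where $h_t$ and $g_t$ are convex quadratics. We write $H=\nabla^2h$, $G=\nabla^2 g$ and $h_0=0$. Along the trajectory of the current command we write $\Phi_{t,x}=\nabla_x\phi_t(x_t,u_t)$ and $\Phi_{t,u}=\nabla_u\phi_t(x_t,u_t)$. A command is \emph{$\eps$-stationary} if $\|\nabla f(\bar u)\|\le\eps$.

\paragraph{Linearized roll-outs.}
The Gauss-Newton model at $\bar u$ is
\[
c_f(\bar u+\bar v;\bar u)=h\big(\tilde x(\bar u)+\nabla\tilde x(\bar u)^\top\bar v\big)+g(\bar u+\bar v).
\]
Its Hessian is $P=\nabla\tilde x(\bar u)H\nabla\tilde x(\bar u)^\top+G$. Minimizing the model plus a proximal term $\frac\mu2\|\bar v\|^2$ gives the regularized Gauss-Newton step
\begin{equation}\label{eq:gn}
\bar v=-(P+\mu\idm)^{-1}\nabla f(\bar u).
\end{equation}
Our $\mu$ is the inverse of the step-size $\gamma$ of \citet{Roul19}.

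\paragraph{True roll-outs.}
A step has three parameters: a step-size $\alpha\in[0,1]$, a proximal regularization $\mu\ge0$ and a state regularization $\nu\ge0$. Let $\chi=0$ for iLQG and $\chi=1$ for DDP. The backward pass starts from $c_\tau(y)=h_\tau(x_\tau+y)$. For $t=\tau-1,\ldots,0$ it forms the quadratic
\begin{align*}
W_t(y,v)={}&h_t(x_t+y)+g_t(u_t+v)+\frac\mu2\|v\|^2+c_{t+1}\big(\Phi_{t,x}^\top y+\Phi_{t,u}^\top v\big)\\
&+\frac\chi2\nabla^2\phi_t(x_t,u_t)\big[(y;v),(y;v),\nabla c_{t+1}(0)\big],
\end{align*}
and defines the policy and the cost-to-go by
\begin{equation}\label{eq:policy}
K_ty+k_t=\operatorname*{arg\,min}_v\Big\{W_t(y,v)+\frac\nu2\big\|\Phi_{t,x}^\top y+\Phi_{t,u}^\top v\big\|^2\Big\},
\qquad c_t(y)=W_t(y,K_ty+k_t).
\end{equation}
The minimized function is strongly convex in $v$ in all cases considered below. The roll-out starts from $x_0^+=\hat x_0$ and computes
\begin{equation}\label{eq:rollout}
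u_t^+=u_t+\alpha k_t+K_t(x_t^+-x_t),\qquad x_{t+1}^+=\phi_t(x_t^+,u_t^+).
\end{equation}
We denote the resulting move by $\bar\delta=\bar u^+-\bar u$ and the successive iterates by $\bar u^{(0)},\bar u^{(1)},\ldots$ The parameters may change from one iteration to the next.

The choice $\mu=\nu=0$ gives the iLQG and DDP steps in Appendix~C of \citet{Roul19}. The parameter $\nu$ is the regularization proposed by \citet{Tass12}. If $\chi=\nu=0$, the policies are optimal for the regularized Gauss-Newton subproblem, so rolling them out on the linearized dynamics with $\alpha=1$ returns~\eqref{eq:gn}.

\paragraph{Class of problems.}
The first two conditions below are global versions of those used in the Gauss-Newton analysis. The third concerns perturbations of the state, which that analysis never needs.

\begin{definition}\label{def:class}
For $L,\Gamma,\Delta>0$, a problem with initial command $\bar u^{(0)}$ belongs to $\mathcal P(L,\Gamma,\Delta)$ if $f(\bar u^{(0)})-\inf f\le\Delta$ and there are constants $\ell,L_h,L_g,M,\beta,\kappa\ge0$ such that, at every command $\bar u$,
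\begin{enumerate}
\item $\|\nabla\tilde x(\bar u)\|\le\ell$, $\|H\|\le L_h$ and $\|G\|\le L_g$;
\item $|f(\bar u+\bar v)-c_f(\bar u+\bar v;\bar u)|\le\frac M2\|\bar v\|^2$ for all $\bar v$;
\item each $\nabla\phi_t$ is $\beta$-Lipschitz, and for all $1\le t\le\tau$ and $y_t\in\reals^d$, the sequence $y_{t'+1}=\Phi_{t',x}^\top y_{t'}$ satisfies $\sum_{t'=t}^\tau\|y_{t'}\|^2\le\kappa^2\|y_t\|^2$;
\item $\ell^2L_h+L_g+M\le L$ and $\frac12\ell(1+\ell^2)L_h\kappa\beta\le\Gamma$.
\end{enumerate}
We denote by $m\ge0$ the smallest eigenvalue of $G$. For a target accuracy $\eps>0$ we set
\[
N=\frac{L\Delta}{\eps^2},\qquad \Lambda=\frac{\Gamma\eps}{L^2}.
\]
\end{definition}

On this class, Proposition~4.1 of \citet{Roul19} with $\gamma=1/L$ shows that the regularized Gauss-Newton iterates satisfy $\min_{i\le n}\|\nabla f(\bar u^{(i)})\|^2\le 8L\Delta/(n+1)$. Thus $8N$ iterations suffice, whatever the value of $\Gamma$. Table~\ref{tab:summary} compares this bound with ours.

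\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Roll-out & Iterations\\
\hline
Regularized Gauss-Newton \citep{Roul19} & linearized & $\bigO(N)$\\
\hline
iLQG with a proximal term & true & $\Theta\big(N(1+\sqrt\Lambda)\big)$\\
\hline
iLQG without a proximal term, for $m\ge L/8$ & true & $\Theta\big(N(1+\Lambda)\big)$\\
\hline
\end{tabular}
\caption{Worst-case number of iterations to an $\eps$-stationary point on $\mathcal P(L,\Gamma,\Delta)$ for $N\ge64$, with the best choice of parameters. The last two rows follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}.}
\label{tab:summary}
\end{table}

\section{Complexity guarantees}\label{sec:upper}
\paragraph{Distance between the two roll-outs.}
In a true roll-out, each linearization error acts as an impulse on the state. The response of the feedback to one impulse solves a linear quadratic problem, so it can be bounded without multiplying gains along the horizon.

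\begin{lemma}\label{lem:deviation}
Consider a problem in $\mathcal P(L,\Gamma,\Delta)$ and an iLQG step with $\nu=0$ and $m+\mu>0$. Let $\bar v$ be given by~\eqref{eq:gn}. If $4\Gamma\alpha\|\bar v\|<m+\mu$, then
\[
\|\bar\delta\|\le2\alpha\|\bar v\|
\qquad\text{and}\qquad
\|\bar\delta-\alpha\bar v\|\le\frac{4\Gamma}{m+\mu}\,\alpha^2\|\bar v\|^2 .
\]
\end{lemma}
\begin{proof}
With $y_t=x_t^+-x_t$, the roll-out~\eqref{eq:rollout} reads
\begin{equation}\label{eq:perturbed}
y_0=0,\qquad \delta_t=\alpha k_t+K_ty_t,\qquad y_{t+1}=\Phi_{t,x}^\top y_t+\Phi_{t,u}^\top\delta_t+e_t,
\end{equation}
where $\|e_t\|\le\frac\beta2(\|y_t\|^2+\|\delta_t\|^2)$. The states $x_t^+$ form the trajectory of $\bar u^+$, and $\tilde x$ is $\ell$-Lipschitz. Therefore
\[
\sum_t\|e_t\|\le\frac\beta2(1+\ell^2)\|\bar\delta\|^2.
\]

Regard the $e_t$ as given. System~\eqref{eq:perturbed} is linear, so $\bar\delta=\alpha\bar v+\sum_t\bar v^{[t]}$. Here $\bar v^{[t]}$ is zero up to time $t$. From time $t+1$ on, it is generated by the gains $K_{t'}$ on the linearized dynamics, starting from the state $e_t$.

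The gains depend only on the quadratic parts of the costs, so they are also optimal when all linear terms are removed. By dynamic programming, $\bar v^{[t]}$ therefore minimizes
\[
\frac12\big(\nabla\tilde x(\bar u)^\top\bar v'+\bar y^{[t]}\big)^\top H\big(\nabla\tilde x(\bar u)^\top\bar v'+\bar y^{[t]}\big)+\frac12\bar v'^\top(G+\mu\idm)\bar v'
\]
over the commands $\bar v'$ that are zero up to time $t$. The vector $\bar y^{[t]}$ is the uncontrolled linearized trajectory started from $e_t$ at time $t+1$, padded with zeros, and $\|\bar y^{[t]}\|\le\kappa\|e_t\|$. This quadratic is $(m+\mu)$-strongly convex and its gradient at zero has norm at most $\ell L_h\kappa\|e_t\|$. Hence $\|\bar v^{[t]}\|\le\ell L_h\kappa\|e_t\|/(m+\mu)$. Summing over $t$, we get for every step-size
\begin{equation}\label{eq:implicit}
\|\bar\delta-\alpha\bar v\|\le\frac{\Gamma}{m+\mu}\|\bar\delta\|^2 .
\end{equation}

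Now let the step-size grow from $0$ to $\alpha$. The move $\bar\delta$ starts at zero and varies continuously. Its norm never equals $(m+\mu)/(2\Gamma)$, since~\eqref{eq:implicit} would then give $\alpha\|\bar v\|\ge(m+\mu)/(4\Gamma)$. So the norm stays below this value, and~\eqref{eq:implicit} gives $\|\bar\delta\|\le\alpha\|\bar v\|+\|\bar\delta\|/2$. This is the first claim. Inserting it in~\eqref{eq:implicit} gives the second.
\end{proof}

\paragraph{Convergence to a stationary point.}
The proximal term shortens the step and also weakens the feedback, whereas the line-search only shortens the step. This leads to two different bounds.

\begin{theorem}\label{thm:upper}
Consider iLQG with $\nu=0$ on a problem in $\mathcal P(L,\Gamma,\Delta)$.
\begin{enumerate}
\item[(i)] Assume $m>0$. Take $\mu=0$, and let $\alpha$ be the largest of $1,\frac12,\frac14,\ldots$ such that $f(\bar u^+)\le f(\bar u)+\frac\alpha2\nabla f(\bar u)^\top\bar v$. Then an $\eps$-stationary point is reached within $16(L/m)N+32(L/m)^2N\Lambda$ iterations.
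\item[(ii)] Take $\alpha=1$ and $\mu=8L+6\sqrt{\Gamma\|\nabla f(\bar u)\|}$. Then an $\eps$-stationary point is reached within $16N+12N\sqrt\Lambda$ iterations.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\eta=\|\nabla f(\bar u)\|>\eps$. Definition~\ref{def:class} gives $m\idm\preceq P\preceq(L-M)\idm$, and therefore
\begin{equation}\label{eq:descent}
f(\bar u^+)-f(\bar u)\le\nabla f(\bar u)^\top\bar\delta+\frac L2\|\bar\delta\|^2
\le\alpha\nabla f(\bar u)^\top\bar v+\eta\|\bar\delta-\alpha\bar v\|+\frac L2\|\bar\delta\|^2 .
\end{equation}

(i) Let $D=-\nabla f(\bar u)^\top\bar v=\bar v^\top P\bar v$. We have $D\ge m\|\bar v\|^2$, $D\ge\eta^2/L$ and $\|\bar v\|\le\eta/m$. Set $\hat\alpha=(4L/m+8\Gamma\eta/m^2)^{-1}\le1$. For $\alpha\le\hat\alpha$ we have $4\Gamma\alpha\|\bar v\|\le m/2$, so Lemma~\ref{lem:deviation} and~\eqref{eq:descent} give
\[
f(\bar u^+)-f(\bar u)\le-\alpha D+\alpha^2\Big(\frac{4\Gamma\eta}{m^2}+\frac{2L}{m}\Big)D\le-\frac{\alpha D}2 .
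\]
The accepted step-size is thus at least $\hat\alpha/2$, and the objective decreases by at least $\hat\alpha\eta^2/(4L)$. This quantity increases with $\eta$. The number of iterations with $\eta>\eps$ is then at most $4L\Delta\eps^{-2}(4L/m+8\Gamma\eps/m^2)$, which is the stated bound.

(ii) We have $\|\bar v\|\le\eta/\mu$ and $4\Gamma\eta/\mu\le\mu/9$. Lemma~\ref{lem:deviation} gives $\|\bar\delta\|\le2\eta/\mu$ and $\|\bar\delta-\bar v\|\le\eta/(9\mu)$. Moreover $-\nabla f(\bar u)^\top\bar v\ge\eta^2/(L+\mu)\ge8\eta^2/(9\mu)$. By~\eqref{eq:descent},
\[
f(\bar u)-f(\bar u^+)\ge\Big(\frac89-\frac19-\frac14\Big)\frac{\eta^2}\mu\ge\frac{\eta^2}{16L+12\sqrt{\Gamma\eta}} .
\]
The right-hand side increases with $\eta$. There are thus at most $\Delta\eps^{-2}(16L+12\sqrt{\Gamma\eps})$ iterations with $\eta>\eps$.
\end{proof}

\section{A family of hard problems}\label{sec:family}
All our examples have a scalar control. The state stores the previous control twice, once as a number and once as a point on a circle. The dynamics add the discrepancy between the two copies to the next control. This discrepancy vanishes on every trajectory, so it has no effect on the objective. The feedback, however, acts on its linearization, which does not vanish between two trajectories.

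\paragraph{The helix.}
Let $\theta(a)=(\cos a;\sin a)$. Fix once and for all a smooth compactly supported function $\zeta:\reals^2\to\reals$ that equals one near the closed unit disk. The function $\Xi(a,z)=\zeta(z)\theta'(a)^\top z$ has bounded derivatives of every order. For $0<\rho\le s$, define
\[
\mathcal H(u)=\big(u;\rho\,\theta(u/s)\big)\in\reals^3,\qquad \omega(a,z)=\frac{s^2}{\rho}\,\Xi(a/s,z/s).
\]
For an absolute constant $C$, we have everywhere
\begin{equation}\label{eq:omega_bounds}
\|\nabla\omega\|\le Cs/\rho,\qquad\|\nabla^2\omega\|\le C/\rho .
\end{equation}
Near the helix, $\omega(a,z)=(s/\rho)\theta'(a/s)^\top z$. At the point $\mathcal H(u)$ this gives $\omega=0$ and $\nabla\omega=(-1;(s/\rho)\theta'(u/s))$. Consequently, with all derivatives of $\omega$ taken at $\mathcal H(u)$,
\begin{equation}\label{eq:tangency}
\nabla\omega^\top\mathcal H'(u)=0,\qquad\nabla\omega^\top\mathcal H''(u)=0,\qquad\mathcal H'(u)^\top\nabla^2\omega\,\mathcal H'(u)=0,
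\end{equation}
where the last identity follows from the second by differentiating $\omega\circ\mathcal H=0$ twice. We also have
\begin{equation}\label{eq:error}
\nabla\omega^\top\big(\mathcal H(u+\delta)-\mathcal H(u)\big)=-E(\delta),\qquad E(\delta)=\delta-s\sin(\delta/s).
\end{equation}
The function $E$ does not depend on $u$, so an algorithm cannot reduce it by moving to a better point. It is odd and satisfies
\begin{equation}\label{eq:E}
0\le E(\delta)\le2\delta\quad\text{for }\delta\ge0,\qquad\qquad E(\delta)\ge\delta/2\quad\text{for }\delta\ge2s .
\end{equation}

\paragraph{Dynamics and costs.}
Let $A\ge1$ and $R>0$, and let $\psi_t:\reals\to\reals$ be twice continuously differentiable with $|\psi_t'|\le R$. The state is $x=(a;z;w;b)$, with $(a;z)\in\reals^3$, $w\in\reals$, and $b$ of dimension one or two. We set $\hat x_0=(\mathcal H(0);0;0)$ and
\begin{equation}\label{eq:family}
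\begin{gathered}
\phi_t(x,u)=\Big(\mathcal H(u);\ \psi_t(u)/R;\ B_tb+j_t\big(u+A\,\omega(a,z)\big)\Big),\\
h_t(x)=Rw+\tfrac12b^\top Q_tb,\qquad g_t(u)=\tfrac12u^2 .
\end{gathered}
\end{equation}
When all $\psi_t$ vanish, the coordinate $w$ is dropped. The linear filter $b_{t+1}=B_tb_t+j_tr_t$, with input $r_t$, is one of the following three. Each comes with indicators $\iota_t\in\{0,1\}$ of the inputs that reach the cost.
\begin{itemize}
\item[(I)] $b_{t+1}=r_t$ and $Q_t=1$. Here $\iota_t=1$ for all $t$.
\item[(II)] $b_t=(b_t^1;b_t^2)$, $b_{t+1}=(r_t/A;Ab_t^1)$ and $Q_t=\operatorname{diag}(0,1)$. Here $\iota_t=1$ for $t\le\tau-2$, and $\iota_{\tau-1}=0$.
\item[(III)] $b_1=0$, $b_2=2^{2-\tau}r_1$ and $b_{t+1}=2b_t$ for $t\ge2$, with $Q_\tau=1$ and all other $Q_t$ zero. Here $\iota_1=1$ and all other $\iota_t$ vanish.
\end{itemize}
In each case $\|j_t\|\le1$ and $B_t^\top j_t=0$. Let $q_t(b)$ be the cost $\frac12\sum_{t'\ge t}b_{t'}^\top Q_{t'}b_{t'}$ of the filter started from $b_t=b$ with zero inputs, where $Q_0=0$. Direct substitution shows that, in each case,
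\begin{equation}\label{eq:filter}
\tfrac12b^\top Q_tb+q_{t+1}(B_tb+j_tr)=q_t(b)+\tfrac{\iota_t}2r^2\qquad\text{for all }b,r .
\end{equation}

Along any trajectory $(a_t;z_t)$ lies on the helix, so the filter receives $r_t=u_t$. The coordinates $b_t$ are therefore linear in $\bar u$, and
\begin{equation}\label{eq:objective}
f(\bar u)=\sum_{t=0}^{\tau-1}F_t(u_t),\qquad F_t(u)=\frac{1+\iota_t}2u^2+\psi_t(u).
\end{equation}
Only the coordinate $w$ contributes to the error of the Gauss-Newton model:
\begin{equation}\label{eq:model_error}
f(\bar u+\bar v)-c_f(\bar u+\bar v;\bar u)=\sum_t\big(\psi_t(u_t+v_t)-\psi_t(u_t)-\psi_t'(u_t)v_t\big).
\end{equation}

\paragraph{Steps in closed form.}
The objective is separable, but the true roll-out couples consecutive controls.

\begin{proposition}\label{prop:recursion}
On problem~\eqref{eq:family}, consider an iLQG step, or a DDP step if all $\psi_t$ vanish. For every command and all parameters $\alpha,\mu,\nu$, the step is well defined and satisfies
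\begin{equation}\label{eq:recursion}
\delta_t=-\frac{\alpha}{\sigma_t}F_t'(u_t)+\lambda_tE(\delta_{t-1}),\qquad\delta_{-1}=0,
\end{equation}
where
\[
\sigma_t=1+\iota_t+\mu+\nu\|\Phi_{t,u}\|^2,\qquad\lambda_t=\frac{A(\iota_t+\nu\|j_t\|^2)}{\sigma_t},
\]
and $\|\Phi_{t,u}\|^2=1+\rho^2/s^2+\psi_t'(u_t)^2/R^2+\|j_t\|^2\in[1,4]$.
\end{proposition}
\begin{proof}
View $\omega$ as a function of the whole state, and let $\omega_t=\nabla\omega(x_t)$ and $\Omega_t=\nabla^2\omega(x_t)$. We show by backward induction that, for $t\ge1$,
\begin{equation}\label{eq:ctg}
c_t(y)=q_t(b_t+y_b)+Ry_w+\pi_t(\omega_t^\top y)+\xi_t\,y^\top\Omega_ty,
\end{equation}
where $\pi_t$ is a polynomial of degree at most two and $\xi_t$ is a scalar. This holds for $t=\tau$ with $\pi_\tau$ constant and $\xi_\tau=0$.

Assume~\eqref{eq:ctg} at time $t+1$. The linearized dynamics give
\[
y^+=\Phi_{t,x}^\top y+\Phi_{t,u}^\top v=\Big(\mathcal H'(u_t)v;\ \psi_t'(u_t)v/R;\ B_ty_b+j_t(v+A\omega_t^\top y)\Big).
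\]
By~\eqref{eq:tangency}, $\omega_{t+1}^\top y^+=0$ and $(y^+)^\top\Omega_{t+1}y^+=0$. The last two terms of $c_{t+1}(y^+)$ are thus constant.

For DDP, we must also contract $\nabla^2\phi_t$ with $\nabla c_{t+1}(0)$. The $(a;z)$ block of this gradient is a multiple of $\nabla\omega(\mathcal H(u_t))$. It contributes a multiple of $\nabla\omega^\top\mathcal H''(u_t)v^2$, which is zero by~\eqref{eq:tangency}. The $b$ block contributes a multiple of $y^\top\Omega_ty$. There is no $w$ block, since $\psi_t=0$.

Since $\omega(x_t)=0$, we have $b_{t+1}+y^+_b=B_t(b_t+y_b)+j_t(u_t+v+A\omega_t^\top y)$. Using~\eqref{eq:filter}, we get for both algorithms, up to a constant and for some scalar $\xi_t$,
\begin{align*}
W_t(y,v)={}&q_t(b_t+y_b)+Ry_w+\xi_t\,y^\top\Omega_ty\\
&+\frac{\iota_t}2\big(u_t+v+A\omega_t^\top y\big)^2+\frac12(u_t+v)^2+\psi_t'(u_t)v+\frac\mu2v^2,
\end{align*}
where the term $Ry_w$ is absent for $t=0$. As $B_t^\top j_t=0$, the derivative of $\frac\nu2\|y^+\|^2$ in $v$ is $\nu\|\Phi_{t,u}\|^2v+\nu\|j_t\|^2A\omega_t^\top y$. The function minimized in~\eqref{eq:policy} therefore has second derivative $\sigma_t>0$ in $v$, and
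\[
k_t=-F_t'(u_t)/\sigma_t,\qquad K_ty=-\lambda_t\,\omega_t^\top y .
\]
Substituting this policy in $W_t$ proves~\eqref{eq:ctg} at time $t$.

Finally $x_0^+=x_0$, and for $t\ge1$ the $(a;z)$ blocks of $x_t$ and $x_t^+$ are $\mathcal H(u_{t-1})$ and $\mathcal H(u_{t-1}+\delta_{t-1})$. By~\eqref{eq:error}, $K_t(x_t^+-x_t)=\lambda_tE(\delta_{t-1})$, which gives~\eqref{eq:recursion}.
\end{proof}

The recursion has a threshold. Since $E$ is cubic near zero, short moves die out along the horizon. A move longer than $2s$ is amplified at each time step when the $\lambda_t$ are large.

\section{Lower bounds}\label{sec:lower}
\subsection{Optimality of the guarantees}
Both bounds of Theorem~\ref{thm:upper} are optimal up to constants, the first one for $m\ge L/8$. The hard problem is fixed before the parameters are chosen, so the result covers rules that know the whole problem.

\begin{theorem}\label{thm:lower}
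There is an absolute constant $c>0$ with the following property. Let $L,\Gamma,\Delta,\eps>0$ satisfy $N\ge64$. For each statement below there is a problem in $\mathcal P(L,\Gamma,\Delta)$ on which it holds, with $p=1$, $d\le6$, $\tau=\bigO(\log(N(1+\Lambda)))$, $m=L/8$ and a convex objective.
\begin{enumerate}
\item[(i)] For $\mu=0$ and all sequences $\alpha\in[0,1]$, $\nu\ge0$, the iLQG iterates satisfy $\|\nabla f(\bar u^{(i)})\|\ge2\eps$ for all $i\le cN\max\{1,\Lambda\}$.
\item[(ii)] For all sequences $\alpha\in[0,1]$, $\mu\ge0$, $\nu\ge0$, the iLQG iterates satisfy $\|\nabla f(\bar u^{(i)})\|\ge2\eps$ for all $i\le cN\max\{1,\sqrt\Lambda\}$.
\end{enumerate}
\end{theorem}

In the proof, the first control has a long distance to cover. Short moves take many iterations to cover it. A single long move throws a later control so far that its return takes just as many.

\begin{proof}
Multiplying the costs and $\eps,\mu,\nu$ by a common factor multiplies $L,\Gamma,\Delta,m$ by that factor. It changes neither $N$, nor $\Lambda$, nor the iterates. We may thus assume $L=8$, so that $\Gamma=64\Lambda/\eps$ and $\Delta=N\eps^2/8$.

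\smallskip\noindent\emph{Construction.}
For (i) we take filter (I) and $A=32$. For (ii) with $\Lambda\ge1$ we take filter (II) and $A=32\sqrt\Lambda$. For (ii) with $\Lambda<1$ we reuse the problem built for (i). With an absolute constant $C_1\ge1$ fixed below, set
\[
\rho=s=\frac{C_1A}{\Gamma},\qquad U=\frac{N\eps}{16}\ge4\eps,\qquad n=\frac{U}{4s}=\frac{N\Lambda}{C_1A}.
\]
Let $T\ge1$ be the least integer such that $2^{T+1}s\ge(n+2)\eps$. Set $\tau=T+2$, which is of the stated order, and $V=U+2n(2A)^T\eps$. Both filters have $\iota_t=1$ for $t\le T$.

For $t\le T$, define $F_t$ by $F_t(0)=F_t'(0)=0$ and
\[
F_t''(u)=\mathbf 1_{t\in\{0,T\}}\,(2-|u|/\eps)_++\min\{2,(|u|-V)_+\}\in[0,2].
\]
Let $\psi_t(u)=F_t(u)-u^2$ for $t\le T$, and $\psi_{T+1}=0$. Each $\psi_t''$ has compact support, so we can choose $R\ge s$ that bounds all $|\psi_t'|$. On $[-V,V]$ we have $F_t=0$ for $0<t<T$. On the same interval, for $t\in\{0,T\}$,
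\begin{equation}\label{eq:huber}
|F_t'(u)|\le2\min\{\eps,|u|\},\qquad\text{and}\qquad F_t'(u)=2\eps\operatorname{sign}(u)\ \text{ if }|u|\ge2\eps .
\end{equation}
The initial command is $\bar u^{(0)}=(-U;0;\ldots;0)$.

\smallskip\noindent\emph{Membership in the class.}
By~\eqref{eq:objective}, $f$ is convex with minimum zero, and $f(\bar u^{(0)})\le2\eps U=\Delta$. Each coordinate of $\tilde x$ depends on at most one control. The derivatives of $\tilde x$ with respect to distinct controls are therefore orthogonal, and each has squared norm at most $4+A^{-2}$. So we can take $\ell^2=5$. We have $L_h=L_g=m=1$, and $M=2$ by~\eqref{eq:model_error}. Hence $\ell^2L_h+L_g+M=8$.

For both filters $A\|j_t\|\le32$. With~\eqref{eq:omega_bounds} and $R\ge s$, this gives $\beta\le C'/s$ for an absolute constant $C'$. Consider now a state perturbation $y$ at time $t$, and note that $\|\omega_t\|^2=2$. Under the uncontrolled linearized dynamics it affects only $b$ afterwards. For filter (I) it becomes $A\omega_t^\top y$ and then zero. For filter (II) it becomes $(\omega_t^\top y;Ay_b^1)$, then $(0;A\omega_t^\top y)$, and then zero. In both cases $\kappa=2A$ is valid. We fix $C_1\ge1$ such that $\frac12\ell(1+\ell^2)L_h\kappa\beta\le C_1A/s$. The right-hand side equals $\Gamma$, so the problem lies in $\mathcal P(8,\Gamma,\Delta)$.

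\smallskip\noindent\emph{The first control.}
For $t\le T$ we have $\sigma_t\ge2$ and $0\le\lambda_t\le A$. If $u_0\in[-U,0]$, then~\eqref{eq:recursion} and~\eqref{eq:huber} give $0\le\delta_0\le\min\{\eps,|u_0|\}$. Thus $u_0$ stays in $[-U,0]$ at all iterations. For $i\le U/(2\eps)=N/32$ we get $u_0^{(i)}\le-U/2\le-2\eps$, and so $\|\nabla f(\bar u^{(i)})\|\ge2\eps$. This holds for all $\mu$ and $\nu$, and settles (ii) when $\Lambda<1$. In the remaining cases it suffices to prove the same inequality for $i\le n$. The theorem then follows with $c=1/(32C_1)$.

\smallskip\noindent\emph{The other controls.}
As long as $u_1,\ldots,u_T\in[-V,V]$, equations~\eqref{eq:recursion}, \eqref{eq:E} and~\eqref{eq:huber} give
\begin{equation}\label{eq:signs}
0\le\delta_t=\lambda_tE(\delta_{t-1})\le(2A)^t\eps\quad\text{for }0<t<T,
\qquad\quad|\delta_T-\lambda_TE(\delta_{T-1})|\le\eps .
\end{equation}
In particular $-\eps\le\delta_T\le2(2A)^T\eps$. By induction and the choice of $V$, these controls lie in $[-V,V]$ at every iterate $i\le n$.

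\smallskip\noindent\emph{Effect of a long move.}
Consider one of these steps, and suppose that $\delta_0\ge2s$. We claim that $\lambda_t\ge4$ for all $t\le T$. In case (i), $\lambda_t\ge32(1+\nu)/(2+4\nu)\ge8$. In case (ii), $2s\le\delta_0\le2\eps/\sigma_0$, so
\[
\sigma_0\le\frac\eps s=\frac{2\sqrt\Lambda}{C_1}\le\frac A{16}.
\]
Since $\|\Phi_{t,u}\|^2\in[1,4]$, we have $\sigma_t\le4\sigma_0$, and therefore $\lambda_t\ge A/\sigma_t\ge4$.

By~\eqref{eq:E} and~\eqref{eq:signs}, it follows that $\delta_t\ge2^{t+1}s$ for $t<T$, and
\[
\delta_T\ge2^{T+1}s-\eps\ge(n+1)\eps .
\]

\smallskip\noindent\emph{Conclusion.}
Let $i\le n$. If each of the first $i$ steps has $\delta_0<2s$, then $u_0^{(i)}\le-U+2sn=-U/2\le-2\eps$. Otherwise one of these steps has $\delta_T\ge(n+1)\eps$ and the others have $\delta_T\ge-\eps$, so $u_T^{(i)}\ge(n+1)\eps-(i-1)\eps\ge2\eps$. In both cases~\eqref{eq:huber} shows that a coordinate of $\nabla f(\bar u^{(i)})$ has absolute value $2\eps$.
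\end{proof}

Statement (i) shows that the state regularization of \citet{Tass12} cannot replace the proximal term: its worst case is no better than that of a plain line-search. For $N=64$ and large $\Lambda$, the horizon is $\bigO(\log\Lambda)$. The regularized Gauss-Newton method then needs a bounded number of iterations, while iLQG needs $2^{\Omega(\tau)}$.

\subsection{Exponential lower bounds on quadratic objectives}
We now take $\psi_t=0$. By~\eqref{eq:objective} and~\eqref{eq:model_error}, the objective is a strongly convex quadratic and equals its Gauss-Newton model. One unregularized Gauss-Newton step, or one Newton step, finds the minimizer from any command. By Proposition~\ref{prop:recursion}, DDP and iLQG produce the same iterates.

We call a run a \emph{descent run} if $f(\bar u^{(i)})\le f(\bar u^{(0)})$ for all $i$. This covers Armijo and exact line-searches, and those in Appendix~C of \citet{Roul19}.

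\begin{theorem}\label{thm:exponential}
For every $\tau\ge3$ there are two problems with $d=4$ and $p=1$, whose dynamics have first and second derivatives bounded by an absolute constant, for which $c_f(\cdot\,;\bar u)=f$ at every command $\bar u$, and with the following properties.
\begin{enumerate}
\item[(a)] The first is time-invariant, its state at time $t+2$ does not depend on its state at time $t$, and $f(\bar u)=\|\bar u\|^2$. From $\bar u^{(0)}=(2^{\tau-1};0;\ldots;0)$, every descent run of DDP or iLQG with $\mu=0$ and arbitrary $\alpha\in[0,1]$, $\nu\ge0$ satisfies
\[
\|\nabla f(\bar u^{(i)})\|\ge\tfrac12\|\nabla f(\bar u^{(0)})\|\qquad\text{for all }i\le2^{\tau-3}.
\]
\item[(b)] The second is time-varying, its only state cost is on the final state, and $f(\bar u)=\frac12\|\bar u\|^2+\frac12u_1^2$. From $\bar u^{(0)}=(1;0;\ldots;0)$, every descent run of DDP or iLQG with arbitrary $\alpha\in[0,1]$, $\mu\ge0$, $\nu\ge0$ satisfies
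\[
\|\nabla f(\bar u^{(i)})\|\ge\tfrac12\|\nabla f(\bar u^{(0)})\|\qquad\text{for all }i\le2^{\tau/4-2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take filter (I), $\rho=s=1$ and $A=32$. Near its trajectories the problem reads
\[
\phi(x,u)=\big(u;\ \cos u;\ \sin u;\ u+32(z_2\cos a-z_1\sin a)\big),\qquad h_t(x)=\tfrac12b^2,\qquad g_t(u)=\tfrac12u^2 .
\]
The stated properties of the problem follow from~\eqref{eq:omega_bounds}, \eqref{eq:family} and~\eqref{eq:objective}. In~\eqref{eq:recursion} we have $F_t'(u)=2u$, $\sigma_t=2+3\nu$ and $\lambda_t=32(1+\nu)/(2+3\nu)\ge8$ for all $t$.

Let $U=2^{\tau-1}$, and consider a step of the run from a command with $u_0\ge U/2$. Both $\bar u$ and $\bar u^+$ have norm at most $U$. Hence $|u_t|\le2u_0$, and the first term of~\eqref{eq:recursion} has absolute value at most $2|\delta_0|$. Suppose that $|\delta_0|>2$. If $|\delta_{t-1}|\ge|\delta_0|$, then~\eqref{eq:E} gives
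\[
|\delta_t|\ge4|\delta_{t-1}|-2|\delta_0|\ge2|\delta_{t-1}| .
\]
By induction $|\delta_{\tau-1}|>2^\tau=2U$, which is impossible. So $|\delta_0|\le2$. It follows that $u_0^{(i)}\ge U-2i\ge U/2$ for all $i\le U/4$. This proves the claim, since $\nabla f(\bar u)=2\bar u$.

(b) Take filter (III), $s=2^{-\tau/4}$, $\rho=s^2$ and $A=4/s^2$. The first two derivatives of $\mathcal H$ have norm at most $\sqrt2$, and $|B_t|\le2$. The function $\omega$ enters only at time $1$, with coefficient $j_1A=4s^4\cdot4s^{-2}=16s^2$. By~\eqref{eq:omega_bounds}, the first two derivatives of all $\phi_t$ are bounded by an absolute constant.

Along a descent run we have $|u_0|\le1$ and $|u_1|\le1$, and thus $|\delta_1|\le2$. In~\eqref{eq:recursion},
\[
\sigma_0=1+\mu+\nu(1+s^2),\qquad\sigma_1=2+\mu+\nu(1+s^2+j_1^2)\le2\sigma_0 .
\]
Since $|\delta_0|=\alpha|u_0|/\sigma_0\le1/\sigma_0$, we get $\lambda_1\ge A/\sigma_1\ge A|\delta_0|/2$. If $|\delta_0|\ge2s$, then
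\[
|\delta_1|\ge\lambda_1|E(\delta_0)|-\frac{2\alpha|u_1|}{\sigma_1}\ge\frac{A\delta_0^2}4-1\ge3,
\]
which is impossible. Hence $u_0^{(i)}\ge1-2si\ge1/2$ for all $i\le1/(4s)$. We conclude from $\|\nabla f(\bar u)\|\ge|u_0|$ and $\|\nabla f(\bar u^{(0)})\|=1$.
\end{proof}

\paragraph{Scope of the lower bounds.}
In example (a), $L$, $m$ and $\Gamma$ are absolute constants. By Theorem~\ref{thm:upper}(i), iLQG with backtracking halves the gradient within $\bigO(1+U)$ iterations from any command of norm $U$. The order $2^\tau$ is therefore exact for this algorithm, and the large initial command is necessary on this system. The descent condition is also necessary there: by~\eqref{eq:recursion}, unregularized full steps reach the minimizer in $\tau$ iterations, after a large increase of the cost. Theorem~\ref{thm:lower} needs no such condition.

Our lower bounds concern the steps~\eqref{eq:policy}--\eqref{eq:rollout}, with $\alpha\le1$ and parameters shared by all time steps. They do not apply to hybrid algorithms that also try the linearized roll-out, and such algorithms can keep the Gauss-Newton guarantee. The linearized dynamics of our examples are not surjective, so there is no conflict with \citet{Roul22}. For DDP we prove lower bounds only.

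\appendix
\section{Notations}\label{app:notations}
Vectors carry the Euclidean norm and matrices the operator norm. A semicolon stacks vectors, and $(u)_+=\max\{u,0\}$. For a vector-valued map $\phi$ with components $\phi^{(j)}$, the matrix $\nabla\phi$ is the transposed Jacobian, and
\[
\nabla^2\phi[y,y,r]=\sum_jr_j\,y^\top\nabla^2\phi^{(j)}y .
\]
For a perturbation $y$ of a state $(a;z;w;b)$, we write $y_w$ and $y_b$ for the blocks that correspond to $w$ and $b$.

\end{document}
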